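\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\parskip\smallskipamount

\title{How much cross-charging does energy storage need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Heterogeneous energy stores can sometimes meet a demand only by
  passing energy among themselves, and every such transfer causes wear
  and losses.  For initially full stores it is known that no transfer
  is needed during a shortfall with a single peak.  We determine
  exactly how much may be needed during a shortfall with $k$ peaks of
  any given energies.  For lossless stores it is at most
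  $\frac12\log_2k$ times the energy served.  Stores of round-trip
  efficiency at least $\eta$ may be scheduled so as to minimise
  unserved energy while delivering at least a fraction
  $(2\eta/(1+\eta))^{\log_2k}$ of the energy drawn from them.  These
  bounds hold for any number of stores with any capacities and rate
  constraints, and are best possible when $k$ is a power of two.  For
  lossless stores a logarithmic bound continues to hold when shortfall
  alternates with surplus.
\end{abstract}

\section{Introduction and model}
\label{sec:intro}

Electricity systems which depend on wind and solar generation are
likely to be balanced by several storage technologies at once, working
on very different timescales---see~\cite{Z}.  The optimal use of such
stores is well understood as long as they only discharge: unserved
energy is then minimised by the greedy
greatest-discharge-duration-first (GGDDF) policy~\cite{CZ,ETA}.  Some
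demands, however, can be met only if energy is moved from one store to
another.  Zachary, Tindemans, Evans, Cruise and Angeli~\cite{ZTECA}
give examples of such \emph{cross-charging}, and prove that initially
full stores never need it in order to serve a nonnegative unimodal
demand.  The aggregation framework of~\cite{ETA2} excludes
cross-charging, citing that result and the losses involved, while the
scheduling algorithm of~\cite{Z} uses it whenever its estimated
benefit outweighs those losses.

The present paper asks \emph{how much} cross-charging is needed when
the demand has more than one peak.  As far as we know this has not
been studied.  The question matters because a unit of energy may have
to pass through many stores before it is used, so that a set of stores
can be far less efficient than any of its members.  It turns out that
the amount needed is controlled by the number of peaks, however many
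stores there are and however much they differ.  We work in a
deterministic environment: the policies giving our upper bounds use
knowledge of the whole demand process, and our lower bounds hold for
all policies.

We use the model of~\cite{ZTECA} on a time interval $[0,T]$.  There is
a set $S$ of $n$ stores, all of which are full at time~$0$.  Store $i$
has capacity $\overline E_i$, maximum discharge and charge rates
$P_i>0$ and $P'_i\ge0$, and round-trip efficiency
$\eta_i\in[\eta,1]$, where $\eta>0$.  A \emph{policy} specifies rates
$r_i(t)$, positive when discharging, such that
\begin{equation}
  \label{eq:store}
  -P'_i\le r_i(t)\le P_i,\qquad
  0\le E_i(t):=\overline E_i-\int_0^t r_i(u)\,du\le\overline E_i.
\end{equation}
With $x^+=\max(x,0)$, write $g_i=r_i^+$ and $c_i=(-r_i)^+$ for the
rates of discharge and of charge, and $G=\sum_ig_i$.  The \emph{demand
process} $d$ is positive at times of shortfall and negative at times
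of surplus, and the \emph{net output} $e$ of the stores must satisfy
\begin{equation}
  \label{eq:net}
  \min(d(t),0)\le e(t):=G(t)-\sum_{i\in S}c_i(t)/\eta_i\le d(t)^+.
\end{equation}
We ignore sets of times of measure zero, and use ``increasing'' and
``decreasing'' in the weak sense.

The energy \emph{served}, the energy \emph{cross-charged} and the
energy \emph{drawn} from the stores are respectively
\begin{displaymath}
  D=\int_0^Te^+,\qquad X=\int_0^T(G-e^+),\qquad
  Y=\sum_{i\in S}\bigl(\overline E_i-E_i(T)\bigr).
\end{displaymath}
Thus $X$ is that part of the total discharge which goes to other
stores.  A policy is \emph{optimal} if it minimises the unserved energy
$\int_0^Td^+-D$.  Since $\sum_ic_i\ge\eta(G-e)\ge\eta(G-e^+)$, every
policy satisfies
\begin{equation}
  \label{eq:loss}
  \Bigl(\sum_{i\in S}r_i\Bigr)^+\le e^++(1-\eta)(G-e^+),
  \qquad\text{and so}\qquad Y\le D+(1-\eta)X.
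\end{equation}

We call $d$ \emph{$k$-modal} if it is bounded and $[0,T]$ may be
divided into $k$ intervals, the \emph{peaks}, on each of which $d$ is
first increasing and then decreasing (either part may be absent).  We
regard this division as fixed, and refer to the at most $2k$ parts as
the \emph{monotone intervals}.

In Section~\ref{sec:comonotone} we show that there is always an
optimal policy under which the rate of every store rises and falls
with the demand.  It is obtained by least squares, and the same
construction gives all our upper bounds.

In Section~\ref{sec:shortfall} we take the demand to be nonnegative
and prove the main result.  This identifies, for any given energies of
the $k$ peaks, the exact worst case of the cross-charging needed.  The
theorem of~\cite{ZTECA} is the case $k=1$.  We deduce the worst-case
efficiency $D/Y$ for every $k$ and $\eta$, and also give the exact
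worst case for a given number of stores.

In Section~\ref{sec:surplus} we allow the demand to take both signs.
We show by a different argument that, for lossless stores, the worst
case of $X/D$ is still of order $\log k$.

\section{Comonotone policies}
\label{sec:comonotone}

We begin with a \emph{step demand}, i.e.\ one which is constant on each
of finitely many intervals, called \emph{steps}.  The following theorem
describes an optimal policy in terms of a common price $\lambda$ and
of a value $v_i$ which each store places on its own energy.
Properties (a) and (b) are conditions of the kind familiar from the
Lagrangian theory of storage---see~\cite{CFGZ}.

\begin{theorem}
  \label{thm:prices}
  For any step demand there are an optimal policy and functions
  $\lambda$ and $v_i$, $i\in S$, all constant on each step, with the
  following properties.
  \begin{itemize}
  \item[(a)] If $\lambda(s)\le\lambda(t)$ and $v_i(s)\ge v_i(t)$, then
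    $r_i(s)\le r_i(t)$.
  \item[(b)] The function $v_i$ jumps upwards only when store $i$ is
    full, and downwards only when it is empty.
  \item[(c)] A store which charges during a step is empty at some
    later time.
  \item[(d)] If $s$ and $t$ lie in adjacent steps, in either order,
    and if $\lambda(s)\le\lambda(t)$ or $d(s)\le d(t)$, then
    $r_i(s)\le r_i(t)$ for all $i\in S$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Let step $j=1,\dots,m$ have length $\ell_j$ and demand $d_j$.
  Consider the polytope of those $g_{ij}\in[0,P_i]$,
  $c_{ij}\in[0,P'_i]$ and $u_j\in[0,d_j^+]$ for which
  \begin{equation}
    \label{eq:polytope}
    \sum_{i\in S}(g_{ij}-c_{ij}/\eta_i)+u_j\ge d_j,\qquad
    0\le\overline E_i-\sum_{l\le j}\ell_l(g_{il}-c_{il})\le\overline E_i .
  \end{equation}
  Let $U$ be the minimum of $\sum_j\ell_ju_j$ over this polytope.  For
  any policy, the averages of $g_i$, $c_i$ and $d^+-e^+$ over the steps
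  form a point of the polytope.  Hence no policy has unserved energy
  less than $U$.

  Among the points of the polytope with $\sum_j\ell_ju_j\le U$, take
  that which minimises
  \begin{displaymath}
    \frac12\sum_j\ell_j\Bigl(u_j^2+\sum_{i\in S}(g_{ij}^2+c_{ij}^2)\Bigr).
  \end{displaymath}
  As the constraints are linear, there are nonnegative Lagrange
  multipliers: $\ell_j\lambda_j$ for the first constraint
  in~\eqref{eq:polytope}, $\alpha_{ij}$ and $\alpha'_{ij}$ for the lower
  and upper bounds in the second, and $\theta$ for the bound~$U$.  Put
  $v_{ij}=\sum_{l\ge j}(\alpha_{il}-\alpha'_{il})$, so that
  $v_{i,m+1}=0$.  Complementary slackness gives (b), including for the
  jump from $v_{im}$ to $v_{i,m+1}$ at time $T$.  With
  $[x]_P=\min(x^+,P)$, minimisation of the Lagrangian gives
  \begin{equation}
    \label{eq:kkt}
    g_{ij}=[\lambda_j-v_{ij}]_{P_i},\qquad
    c_{ij}=[v_{ij}-\lambda_j/\eta_i]_{P'_i},\qquad
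    u_j=[\lambda_j-\theta]_{d_j^+}.
  \end{equation}
  Since $\lambda_j/\eta_i\ge\lambda_j$, at most one of $g_{ij}$ and
  $c_{ij}$ is positive.  The rates $r_{ij}=g_{ij}-c_{ij}$
  satisfy~\eqref{eq:store} and (a).

  We have $v_{ij}\ge0$ for all $i$ and $j$.  For otherwise store $i$
  would be full at the end of the last step with $v_{ij}<0$, although
  by~\eqref{eq:kkt} it discharges during that step.  Now the net output
  satisfies $e_j\ge d_j-u_j\ge\min(d_j,0)$.  If $\lambda_j>0$ then
  $e_j=d_j-u_j\le d_j$, while if $\lambda_j=0$ then no store discharges
  and $e_j\le0$.  Thus~\eqref{eq:net} holds.  Also
  $d_j^+-e_j^+\le u_j$, so that the policy is optimal.  If $c_{ij}>0$
  then $v_{ij}>0=v_{i,m+1}$, so that $v_i$ later jumps downwards, and
  (c) follows.

  To prove (d), let $j$ and $l$ be adjacent steps, and suppose first
  that $\lambda_j\le\lambda_l$.  By (a) we need only consider stores
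  with $v_{ij}<v_{il}$.  By (b), at the common endpoint of the two steps
  such a store is full if $l=j+1$ and empty if $l=j-1$.  In both cases
  $r_{ij}\le0\le r_{il}$.  Suppose instead that $d_j\le d_l$ and
  $\lambda_j>\lambda_l$.  Then $r_{ij}\ge r_{il}$ for all $i$, by what
  has just been shown.  However, $d-[\lambda-\theta]_{d^+}$ is
  increasing in $d$ and decreasing in $\lambda$, and $\lambda_j>0$, so
  that $e_j=d_j-u_j\le d_l-u_l\le e_l$.  Since the net output is
  strictly increasing in each rate, $r_{ij}=r_{il}$ for all $i$.
\end{proof}

We call a policy for a $k$-modal demand \emph{comonotone} if, on each
monotone interval, every $r_i$ is monotone in the same direction
as~$d$.

\begin{corollary}
  \label{cor:comonotone}
  Every $k$-modal demand has a comonotone optimal policy.
\end{corollary}

\begin{proof}
  Take a sequence of partitions of $[0,T]$, of mesh tending to zero,
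  such that each step lies within a monotone interval and $d$ does not
  change sign within any step.  Replace $d$ by its averages over the
  steps.  Any policy for $d$ again averages to a point of the
  polytope~\eqref{eq:polytope}.  Hence the minimum unserved energy for
  each averaged demand is at most the unserved energy of any policy
  for~$d$.  The policies given by Theorem~\ref{thm:prices} for the
  averaged demands are comonotone, by (d).  By Helly's selection
  theorem their rates converge almost everywhere along a subsequence,
  and the averaged demands converge almost everywhere to $d$.  By
  bounded convergence the limit is a comonotone optimal policy for~$d$.
\end{proof}

\begin{remark}
  \label{rem:steps}
  The averaged demands have the same peaks and monotone intervals as
  $d$, and the same integral over each peak, and $D$, $X$ and $Y$ all
  pass to the limit.  It is therefore enough to prove the upper bounds
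  below for a step demand and the policy of Theorem~\ref{thm:prices}.
\end{remark}

Corollary~\ref{cor:comonotone} resembles the comonotone improvement
theorem of risk sharing~\cite{LM}.  Here, however, the property is only
local in time, and a store may behave quite differently at two distant
times of equal demand.

\section{Periods of shortfall}
\label{sec:shortfall}

Throughout this section the demand is nonnegative, so that stores can
be charged only by each other.  We start with an example in which
transfers accumulate.

\begin{example}
  \label{ex:cascade}
  Consider three lossless stores with capacities $1$, $1$, $2$ and with
  rate constraints $P_i=P'_i$ equal to $1/M$, $1/M^2$, $2/M^3$, where
  $M$ is large.  The demand consists of four pulses, each of length $M$
  and unit energy, separated by gaps of lengths $M^2$, $M^3$ and $M^2$.
  Store~1 may serve every pulse, provided that store~2 refills it in
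  each short gap and that store~3 refills both the others in the long
  gap.  Then $X=D=4$.  The proof of Theorem~\ref{thm:sharp} shows that
  no policy serving this demand cross-charges appreciably less.
\end{example}

In each gap of this example the amount transferred is the smaller of
the amounts drawn by the two groups of pulses which that gap separates.
This suggests the following definition.  For a sequence
$w=(w_1,\dots,w_k)$ of nonnegative numbers with sum $|w|$, put $V(w)=0$
if $k=1$, and otherwise
\begin{equation}
  \label{eq:V}
  V(w)=\max_{w=(w',w'')}
  \Bigl(V(w')+V(w'')+\frac1\eta\min\bigl(Z(w'),Z(w'')\bigr)\Bigr).
\end{equation}
Here the maximum is over the $k-1$ ways of cutting the sequence in two,
and
\begin{displaymath}
  Z(w)=|w|+(1-\eta)V(w).
\end{displaymath}
For a maximising cut we then have
\begin{equation}
  \label{eq:Z}
  Z(w)=\max\bigl(Z(w'),Z(w'')\bigr)+\frac1\eta\min\bigl(Z(w'),Z(w'')\bigr).
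\end{equation}
Neither $V$ nor $Z$ decreases when entries are added at either end of
$w$.  (For $\eta=1$ and unit entries, \eqref{eq:V} is a classical
divide-and-conquer recurrence---see~\cite{McI}.)  By the \emph{energy}
of a peak we mean the integral of $d$ over it.

\begin{theorem}
  \label{thm:main}
  Suppose that a nonnegative $k$-modal demand, whose peaks have energies
  $w=(w_1,\dots,w_k)$, can be completely served.  Then it can be
  completely served with $X\le V(w)$, and hence with $Y\le Z(w)$.
\end{theorem}

\begin{proof}
  By Remark~\ref{rem:steps} we may assume a step demand.  Merge adjacent
  steps of equal demand, and then take the policy of
  Theorem~\ref{thm:prices}.  Since $e=d\ge0$,
  \begin{equation}
    \label{eq:balance}
    G=d+\sum_{i\in S}c_i/\eta_i\ \ge\ \sum_{i\in S}c_i/\eta_i .
  \end{equation}
  We use two observations, in which $s$ and $t$ are interior to steps.
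  \begin{itemize}
  \item[(A)] If $g_i(s)>0$, and $\lambda\ge\lambda(s)$ on an interval
    containing $s$, then $g_i\ge g_i(s)$ on that interval.  Indeed a
    store which discharges during a step is neither empty at its start
    nor full at its end, so that, by (b), $v_i$ is no greater on either
    neighbouring step.  We may thus apply (a) step by step outwards
    from~$s$.
  \item[(B)] Let $\lambda(s)\le\lambda(t)$.  Suppose either that $s>t$
    and store $i$ is not empty at any step boundary between them, or
    that $s<t$ and it is not full at any such boundary.  Then
    $v_i(s)\ge v_i(t)$ by (b), and so $c_i(s)\ge c_i(t)$ by (a).
  \end{itemize}

  We first organise the steps into a binary tree of intervals, which we
  call \emph{blocks}.  The root is $[0,T]$.  In any nonempty block $N$
  choose a step on which $\lambda$ is least, and call it the
  \emph{pivot} of $N$.  The children of $N$ are its parts $L$ and $R$,
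  possibly empty, before and after the pivot.  A step adjoining a block
  is the pivot of one of its ancestors, and so has a price no greater
  than any within the block.  Let $S_N$ be the set of stores which
  discharge during the pivot of $N$.  By (A) they discharge throughout
  $N$.

  We next measure the cross-charging which is internal to a block
  $W=[a,b]$.  For $t\in W$ define
  \begin{displaymath}
    B_W(t)=\sum_{i:\,E_i(t)<\max_{[a,t]}E_i}c_i(t),\qquad
    F_W(t)=\sum_{i:\,E_i(t)>\min_{[t,b]}E_i}c_i(t).
  \end{displaymath}
  Thus $B_W$ counts charging which replaces energy discharged earlier in
  $W$, and $F_W$ counts charging which is discharged later in $W$.  Put
  \begin{displaymath}
    x(W)=\frac1\eta\int_W\min(B_W,F_W),
  \end{displaymath}
  with $x(W)=0$ if $W$ is empty.  For $W=[0,T]$ both sums count all the
  charging, by (c) and because the stores are initially full.  Hence
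  $X\le x([0,T])$.

  We claim that, for either child $W$ of a block $N$,
  \begin{equation}
    \label{eq:local}
    \sum_{i\notin S_N}\int_Wg_i\ \le\ \int_Wd+x(W).
  \end{equation}
  Let $s$ lie in the pivot of $N$, and let $t\in W$ be interior to a
  step.  Let $K$ be the set of stores which charge at time $t$ but are
  not counted in $F_W(t)$.  Each of these holds at least $E_i(t)>0$ from
  time $t$ until the end of $W$.  If $K$ is nonempty then, by (c), $W$
  does not end at $T$, and we may take $s'$ in the step following $W$.
  This step is either the pivot of $N$ or adjoins $N$.  In both cases
  $\lambda\ge\lambda(s')$ on $N$.  Hence, by (B), \eqref{eq:balance} and
  (A) in turn,
  \begin{displaymath}
    \sum_{i\in K}c_i(t)/\eta_i\le\sum_{i\in K}c_i(s')/\eta_i
    \le G(s')\le G(s).
  \end{displaymath}
  Whether or not $K$ is empty, it follows from (A)
  and~\eqref{eq:balance} that
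  \begin{displaymath}
    \sum_{i\notin S_N}g_i(t)\le G(t)-G(s)
    \le d(t)+\sum_{i\notin K}c_i(t)/\eta_i\le d(t)+F_W(t)/\eta.
  \end{displaymath}
  The same bound holds with $B_W$ in place of $F_W$.  For a store which
  charges at $t$ and is not counted in $B_W(t)$ holds at most
  $E_i(t)<\overline E_i$ from the start of $W$ until $t$.  If there is
  such a store then $W$ does not start at $0$, and we take $s'$ in the
  step preceding $W$.  Integrating the smaller of the two bounds
  gives~\eqref{eq:local}.

  We now compare $x(N)$ with $x(L)$ and $x(R)$.  On a block $W=[a,b]$,
  the charging of store $i$ which is not counted in $B_W$ is that which
  raises the running maximum of $E_i$, and it totals
  $\max_WE_i-E_i(a)$.  The contribution of store $i$ to $\int_WB_W$ is
  therefore
  \begin{displaymath}
    \int_Wg_i-\max_WE_i+E_i(b).
  \end{displaymath}
  The blocks $N$ and $R$ have the same right endpoint (regard an empty
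  $R$ as that point), and so store $i$ contributes at most
  $\int_{N\setminus R}g_i$ to $\int_NB_N-\int_RB_R$.  Stores in $S_N$
  never charge in $N$ and contribute nothing, while the others do not
  discharge during the pivot.  Further, on $R$ we have $F_N=F_R$ and
  $B_N\ge B_R$, so that $\min(B_N,F_N)\le\min(B_R,F_R)+B_N-B_R$.  Hence,
  using~\eqref{eq:local},
  \begin{displaymath}
    \eta\bigl(x(N)-x(R)\bigr)\le\int_NB_N-\int_RB_R
    \le\sum_{i\notin S_N}\int_Lg_i\le\int_Ld+x(L).
  \end{displaymath}
  Similarly the contribution of store $i$ to $\int_WF_W$ is
  $\int_Wg_i+\min_WE_i-E_i(a)$, and this yields the same inequality with
  $L$ and $R$ interchanged.  Together these give
  \begin{equation}
    \label{eq:recursion}
    x(N)\le x(L)+x(R)+\frac1\eta\min_{W\in\{L,R\}}
    \Bigl(\int_Wd+(1-\eta)x(W)\Bigr).
  \end{equation}

  Finally, for a nonempty block $N$, let $w(N)$ list the energies of the
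  peaks which overlap $N$ in positive length.  We show by induction that
  $x(N)\le V(w(N))$.  If either child is empty, then
  by~\eqref{eq:recursion} $x(N)$ is at most the value of $x$ for the
  other, and the claim follows.  Otherwise, by (d), the demand during
  the pivot is no greater than, and so strictly less than, that during
  each neighbouring step.  No peak can then overlap both $L$ and $R$.
  Hence $w(N)$ may be cut into a part containing $w(L)$ and a part
  containing $w(R)$, and the claim follows on
  comparing~\eqref{eq:recursion} with~\eqref{eq:V}.  For the root we
  obtain $X\le V(w)$, and~\eqref{eq:loss} then gives $Y\le Z(w)$.
\end{proof}

The next theorem shows that this bound cannot be improved for any $w$.

\begin{theorem}
  \label{thm:sharp}
  Let $w=(w_1,\dots,w_k)$ have positive entries and let $\delta>0$.
  There are stores with $\eta_i=\eta$ and $P'_i=P_i$, and a nonnegative
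  $k$-modal demand with peak energies $w$, such that the demand can be
  completely served, but only with $X\ge V(w)-\delta$ and
  $Y\ge Z(w)-\delta$.
\end{theorem}

\begin{proof}
  Repeatedly making a maximising cut in~\eqref{eq:V} gives a binary tree
  whose nodes are subsequences of $w$.  Let $z_1<\dots<z_n$ be the
  distinct values of $Z$ at these nodes, and say that a node has
  \emph{index} $j$ if its value is $z_j$.  By~\eqref{eq:Z} a node has
  greater index than its children.  With $z_0=0$ and $M>1$, let
  \begin{equation}
    \label{eq:fleet}
    \overline E_j=z_j-z_{j-1},\qquad P_j=P'_j=\overline E_j/M^j,
    \qquad j=1,\dots,n.
  \end{equation}
  To each node we assign a demand \emph{pattern}.  For a leaf of index
  $j$ this is a constant demand of energy $z_j$ and length $M^j$.  For
  any other node of index $j$ it consists of the patterns of the two
  children, in order, separated by a gap of zero demand and length
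  $M^j$.  Thus a pattern of index $j$ has length at most $2kM^j$.  The
  demand process is the pattern of the root.

  A pattern of index $j$ can be served by stores $1,\dots,j$, starting
  full and ending empty.  For a leaf we discharge them at constant
  rates.  For a node whose children have indices $j'$ and $j''$ we first
  serve the first child, by induction.  By~\eqref{eq:Z} the stores $i$
  with $\max(j',j'')<i\le j$ hold exactly $\min(z_{j'},z_{j''})/\eta$.
  During the gap we empty these at constant rates so as to refill stores
  $1,\dots,\min(j',j'')$, which the rates~\eqref{eq:fleet} permit.
  Stores $1,\dots,j''$ are then full and serve the second child.

  Now consider any policy which completely serves the demand.  We show
  by induction that, during the pattern of a node $u$, it cross-charges
  at least $V(u)-O(1/M)$, where the implied constant depends only on $w$
  and $\eta$.  Since exactly a fraction $1-\eta$ of this energy is lost,
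  the total stored energy then falls by at least $Z(u)-O(1/M)$ during
  the pattern.  The claim is trivial for a leaf.  Otherwise let the
  children have indices $j'$ and $j''$, and put $h=\max(j',j'')$.
  During the pattern of either child the level of each store $i>h$
  changes by $O(1/M)$.  Hence stores $1,\dots,h$ together hold at most
  $z_h-z_{j'}+O(1/M)$ at the start of the gap, and at least
  $z_{j''}-O(1/M)$ at its end.  The energy cross-charged during the gap
  is therefore at least $\min(z_{j'},z_{j''})/\eta-O(1/M)$.  This
  completes the induction, and it remains only to take $M$ large.
\end{proof}

To express these results in terms of $k$ alone, put
\begin{displaymath}
  \beta=\frac{2\eta}{1+\eta},
\end{displaymath}
and let $\varepsilon$ be the function on $[1,\infty)$ which equals
$\beta^m$ at $2^m$, $m=0,1,\dots$, and is linear between these points.
It is convex and decreasing, and
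$\varepsilon(2k)=\beta\varepsilon(k)$.  Since $\beta^{\log_2k}$ is
convex in $k$, we also have $\varepsilon(k)\ge\beta^{\log_2k}$.

\begin{corollary}
  \label{cor:k}
  Every nonnegative $k$-modal demand, whether or not it can be
  completely served, has an optimal policy for which
  \begin{equation}
    \label{eq:efficiency}
    D\ge\varepsilon(k)\,Y .
  \end{equation}
  If $\eta=1$ it has an optimal policy for which
  \begin{equation}
    \label{eq:entropy}
    X\le\tfrac12HD\le\tfrac12D\log_2k,
  \end{equation}
  where $H$ is the entropy, in bits, of the proportions in which the
  energy served is divided among the peaks.  The
  bound~\eqref{eq:efficiency} is best possible for every $k$ and $\eta$,
  and~\eqref{eq:entropy} is best possible when $k$ is a power of two.
\end{corollary}

\begin{proof}
  The net output $e$ of a comonotone optimal policy is nonnegative and
  $k$-modal with the same peaks as $d$.  Any policy which completely
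  serves $e$ is optimal for $d$.  We may therefore apply
  Theorem~\ref{thm:main} to $e$, and by Theorem~\ref{thm:sharp} it
  remains only to study $V$ and $Z$.

  We show by induction that $|w|\ge\varepsilon(k)Z(w)$.  Let the two
  parts of a maximising cut have $a$ and $k-a$ entries, labelled so that
  their values of $Z$ satisfy $Z'\ge Z''$.  By the convexity and
  monotonicity of $\varepsilon$, and by~\eqref{eq:Z},
  \begin{align*}
    |w|\ge\varepsilon(a)Z'+\varepsilon(k-a)Z''
    &\ge\varepsilon(k)(Z'-Z'')+2\varepsilon(k/2)Z''\\
    &=\varepsilon(k)(Z'+Z''/\eta)=\varepsilon(k)Z(w).
  \end{align*}
  Equality is obtained by concatenating extremal sequences with
  $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ entries, scaled so that
  $Z'=Z''$, because $\varepsilon$ is linear between consecutive
  integers.

  If $\eta=1$ then $Z(w)=|w|$.  The binary entropy function $h$ is
  concave, and so $\min(p,1-p)\le h(p)/2$.  For any cut,
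  \begin{displaymath}
    |w|H(w)=|w'|H(w')+|w''|H(w'')+|w|\,h(|w'|/|w|).
  \end{displaymath}
  Induction on~\eqref{eq:V} now gives $V(w)\le|w|H(w)/2$, with equality
  for $2^m$ equal entries.
\end{proof}

For $k=1$ the policy constructed here has $X=0$.  Since GGDDF is
optimal among policies which only discharge, we recover Corollaries~3.1
and~3.2 of~\cite{ZTECA}.

\begin{example}
  Suppose that the stores are filled overnight and can cover a shortfall
  with a morning and an evening peak.  Then they need cross-charge no
  more than $1/\eta$ times the energy of the smaller peak.  For the
  efficiencies $\eta=0.9$, $0.7$ and $0.4$, used in~\cite{Z} for
  batteries, compressed air and hydrogen, the guaranteed ratios $D/Y$
  are about $0.95$, $0.82$ and $0.57$.  For a prolonged shortfall with
  eight peaks they are about $0.85$, $0.56$ and $0.19$, each of which is
  below the efficiency of the individual stores.
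\end{example}

When there are few stores and many peaks the following variation is
stronger.

\begin{theorem}
  \label{thm:n}
  Let $\xi_m=\eta^{-1}+\dots+\eta^{-m}$, with $\xi_0=0$.  For $n$ stores
  the policies of Theorem~\ref{thm:main} and Corollary~\ref{cor:k} also
  satisfy $X\le\xi_{n-1}D$ and $D\ge\eta^{n-1}Y$.  Neither constant can
  be improved in a bound valid for all $k$.
\end{theorem}

\begin{proof}
  We continue with the notation of the proof of Theorem~\ref{thm:main}.
  By (A) the sets $S_N$ grow as we descend the tree.  For a nonempty
  block $N$, let $N_1,N_2,\dots$ be its maximal nonempty descendants
  with $S_{N_j}\ne S_N$.  The set associated with the parent of each
  $N_j$ is then $S_N$, and within $N$ the stores outside $S_N$ discharge
  only in the blocks $N_j$.  Hence, by the formula for $\int_NB_N$ and
  by~\eqref{eq:local},
  \begin{equation}
    \label{eq:n}
    \eta\,x(N)\le\sum_{i\notin S_N}\int_Ng_i
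    \le\sum_j\Bigl(\int_{N_j}d+x(N_j)\Bigr).
  \end{equation}
  Since $\eta\xi_m=1+\xi_{m-1}$, induction gives
  $x(N)\le\xi_{n-|S_N|}\int_Nd$.  Now let $N$ be the root.  If $S_N$ is
  nonempty, then $X\le\xi_{n-1}D$.  If it is empty, then the middle term
  of~\eqref{eq:n} equals $D+X$ and the last is at most
  $(1+\xi_{n-1})D$, with the same conclusion.  The bound on $Y$ follows
  from~\eqref{eq:loss}, as $1+(1-\eta)\xi_{n-1}=\eta^{1-n}$.

  For the last assertion take an integer $q\ge2$, and use the
  stores~\eqref{eq:fleet} with $z_j=(1+(q-1)/\eta)^{j-1}$.  Let
  pattern~$1$ be a constant demand of unit energy and length $M$.  Let
  pattern $j$ consist of $q$ copies of pattern $j-1$ separated by gaps
  of length $M^j$, in each of which store $j$ can refill stores
  $1,\dots,j-1$.  Pattern $n$ can thus be served, with $D=q^{n-1}$.  Put
  $x_1=0$ and $x_j=qx_{j-1}+(q-1)z_{j-1}/\eta$, so that
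  $z_j=q^{j-1}+(1-\eta)x_j$.  The argument of Theorem~\ref{thm:sharp},
  applied to each gap, shows that any policy serving this demand
  cross-charges at least $x_j-O(1/M)$ during each copy of pattern $j$.
  As $q\to\infty$ we have $x_n/q^{n-1}\to\xi_{n-1}$.
\end{proof}

\section{Shortfall and surplus}
\label{sec:surplus}

We now let the demand take either sign.  The proof of
Theorem~\ref{thm:main} relied on the inequality~\eqref{eq:balance},
which fails when stores may charge from a surplus.  Transfers may also
be needed for a new reason, since a fast store may have to be emptied
into a slow one to make room for the next surplus.  For lossless stores
the order of growth is nevertheless unchanged.

\begin{theorem}
  \label{thm:signed}
  Every $k$-modal demand has an optimal policy for which
  \begin{equation}
    \label{eq:signed}
    D+X\le\bigl(4\lceil\log_2k\rceil+6\bigr)\bigl(D+(1-\eta)X\bigr).
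  \end{equation}
  In particular, for lossless stores,
  $X\le(4\lceil\log_2k\rceil+5)D$.
\end{theorem}

\begin{proof}
  By Remark~\ref{rem:steps} we may take a step demand and the policy of
  Theorem~\ref{thm:prices}.  Let $f=\sum_ir_i$.  For an interval $W$ of
  length $|W|$ put
  \begin{displaymath}
    r_i(W)=\int_Wr_i,\qquad
    \mu_i(W)=\iint\bigl(r_i(t)-r_i(s)\bigr)\,ds\,dt,
  \end{displaymath}
  where double integrals are over the pairs $s<t$ in $W$.  The quantity
  $\mu_i(W)$ measures the trend of $r_i$ over $W$.  We first show that
  the stores cannot have large trends which cancel, in the sense that
  \begin{equation}
    \label{eq:trend}
    \sum_{i\in S}|\mu_i(W)|\le|W|\int_W|f|.
  \end{equation}

  Let $\sigma(s,t)=1$ if $\lambda(t)\ge\lambda(s)$, and
  $\sigma(s,t)=-1$ otherwise.  Fix a store $i$, and let $\tau(s,t)=-1$
  if $v_i(s)>v_i(t)$, and $\tau(s,t)=1$ otherwise.  Whenever
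  $\sigma\ne\tau$, property (a) gives
  $\sigma(s,t)(r_i(t)-r_i(s))\ge0$.  Hence replacing $\sigma$ by $\tau$
  cannot increase this product, and
  \begin{displaymath}
    \iint\sigma(s,t)\bigl(r_i(t)-r_i(s)\bigr)\ \ge\ \mu_i(W)
    +2\iint_{v_i(s)>v_i(t)}\bigl(r_i(s)-r_i(t)\bigr).
  \end{displaymath}
  The last integral is nonnegative.  Indeed, for fixed $t$, the times
  $s<t$ in $W$ with $v_i(s)>v_i(t)$ form intervals each ending with a
  downward jump of $v_i$.  By (b) the store is then empty, and so the
  integral of $r_i$ over each such interval is nonnegative.  For fixed
  $s$, the times $t>s$ in $W$ with $v_i(t)<v_i(s)$ form intervals each
  beginning with the store empty, and the integral of $r_i$ over each of
  these is nonpositive.  Thus the left side is at least $\mu_i(W)$.  It
  is also at least $-\mu_i(W)$: take instead $\tau(s,t)=1$ precisely
  when $v_i(s)<v_i(t)$, and use the upward jumps of $v_i$, at which the
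  store is full.  Since $\sigma$ does not depend on $i$, summation gives
  \begin{displaymath}
    \sum_{i\in S}|\mu_i(W)|\le\iint\sigma(s,t)\bigl(f(t)-f(s)\bigr)
    \le\iint\bigl(|f(t)|+|f(s)|\bigr),
  \end{displaymath}
  which is~\eqref{eq:trend}.

  We now argue as for a Haar expansion.  Let an interval $N$ be cut into
  a left part $L$ and a right part $R$, and put
  \begin{displaymath}
    \Delta_i=\frac{\mu_i(N)-\mu_i(L)-\mu_i(R)}{|N|}
    =\frac{|L|\,r_i(R)-|R|\,r_i(L)}{|N|}.
  \end{displaymath}
  Then $r_i(L)=r_i(N)|L|/|N|-\Delta_i$ and
  $r_i(R)=r_i(N)|R|/|N|+\Delta_i$, while~\eqref{eq:trend} gives
  $\sum_i|\Delta_i|\le2\int_N|f|$.  Therefore
  \begin{equation}
    \label{eq:cut}
    \sum_{i\in S}\bigl(|r_i(L)|+|r_i(R)|\bigr)
    \le\sum_{i\in S}|r_i(N)|+4\int_N|f|.
  \end{equation}
  We may cut $[0,T]$ into its monotone intervals in at most
  $h=\lceil\log_2k\rceil+1$ rounds, each existing part being cut at most
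  once in each round.  On a monotone interval $W$ every $r_i$ is
  monotone, by (d), and so
  \begin{displaymath}
    \int_W|r_i|\le|r_i(W)|+\frac2{|W|}\iint|r_i(t)-r_i(s)|
    =|r_i(W)|+\frac{2|\mu_i(W)|}{|W|}.
  \end{displaymath}
  Since the stores are initially full, $r_i([0,T])\ge0$ for all $i$.
  Combining the last display with~\eqref{eq:trend} and~\eqref{eq:cut},
  and integrating now over $[0,T]$, we obtain
  $\sum_i\int|r_i|\le\int f+(4h+2)\int|f|$.  As $\int f\ge0$, it follows
  that
  \begin{displaymath}
    D+X=\frac12\sum_{i\in S}\int(|r_i|+r_i)
    \le\int f+(2h+1)\int|f|\le(4h+2)\int f^+.
  \end{displaymath}
  The result now follows from~\eqref{eq:loss}.
\end{proof}

\begin{remark}
  By Corollary~\ref{cor:k} the order $\log k$ cannot be improved.  Any
  demand with $m$ steps is $\lceil m/2\rceil$-modal.  Thus, in a
  discrete-time model with $m$ periods, lossless stores can always be
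  scheduled optimally with a total discharge of $O(\log m)$ times the
  energy served, although a single unit of energy could be moved in
  every period.
\end{remark}

\section{Concluding remarks}
\label{sec:conc}

During a period of shortfall, the worst case of the cross-charging
needed is given exactly by the recurrence~\eqref{eq:V}.  Each doubling
of the number of peaks adds half the energy served to the worst-case
transfers of lossless stores, and multiplies the worst-case efficiency
of lossy stores by $2\eta/(1+\eta)$.  Our extremal examples use stores
and demands with widely separated timescales, and better bounds may
hold when the durations of the stores are comparable.

When shortfall alternates with surplus our results are less complete.
For lossless stores they leave the best coefficient of $\log_2k$
between $1/2$ and $4$.  For lossy stores the bound~\eqref{eq:signed} is
informative only when $(1-\eta)(4\lceil\log_2k\rceil+6)<1$, and we do
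not know whether in general $X/D$ can be kept below a power of $k$.  It
would also be useful to know how much further cross-charging is needed
when the demand is not known in advance.

\end{document}
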